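# Sharp exponents in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that an estimator built from $m$ observations misses a bounded regression function by at least $\eta$ in $L_2(\rho_X)$. For classes with entropy numbers of order $n^{-r}$, Temlyakov found the order of the logarithm of the best possible probability above the threshold $m^{-r/(1+2r)}$. We find its leading term. When the marginal measure $\rho_X$ is given, we do this for every such class that stays away from the endpoints of the output range. When $\rho_X$ is unknown, we prove that the probability is at most $((1+\sqrt{1-\eta^2})/2)^{m(1+o(1))}$ under a uniform entropy condition, and that this bound is attained. We also construct universal estimators for an arbitrary sequence of subspaces. They have accuracy of order $m^{-r/(1+2r)}$ and tails governed by $(1-\eta^2/4)^m$. No estimator with this accuracy has a better exponent.

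## 1. Introduction. Known and new results

Let $X\subset\mathbb R^d$ be a Borel set, assumed compact whenever $\mathcal C(X)$ appears. Let $\rho$ be a Borel probability measure on $X\times[-1,1]$; the case $|y|\le M$ follows by scaling. Write $\rho_X$ for its marginal, $f_\rho(x):=E(y|x)$ for its regression function, and $\mathcal E(f):=\int(f(x)-y)^2d\rho$. The norm $\|\cdot\|$ is that of $L_2(\rho_X)$, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

An estimator assigns a function $f_{\mathbf z}$ to a sample $\mathbf z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, drawn from $\rho^m$. The accuracy confidence function of a set $\mathcal M$ of measures, introduced in [DKPT], is
$$\mathbf{AC}_m(\mathcal M,\eta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M}\rho^m\{\|f_{\mathbf z}-f_\rho\|\ge\eta\}.$$

Let $U$ be the set of Borel functions with $|f|\le1$. For $\Theta\subset U$, let $\mathcal M(\Theta)$ consist of all $\rho$ such that $f_\rho$ agrees a.e. with an element of $\Theta$. Let $\mathcal M(\Theta,\mu)$ be its part with $\rho_X=\mu$. Covering numbers $N(\Theta,\epsilon,B)$ and entropy numbers $\epsilon_n(\Theta,B)$ refer to nets with centers in $\Theta$, of size $2^n$ in the second case. Our basic condition and the corresponding threshold are
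$$\epsilon_n(\Theta,L_2(\mu))\le Dn^{-r},\quad n=1,2,\dots;\qquad \eta_m:=m^{-\frac r{1+2r}}.\tag{1.1}$$

For a sequence $\mathcal L=\{L_n\}$ of $n$-dimensional subspaces of $\mathcal C(X)$ put
$$W^r(\mathcal L,D):=\{f\in U\cap\mathcal C(X): d(f,L_n)_{\mathcal C(X)}\le Dn^{-r},\ n=1,2,\dots\},$$
where $d$ denotes distance. For subspaces of Borel functions, let $\mathcal A^r(\mathcal L,D)$ be the set of $\rho$ with $d(f_\rho,L_n)_{L_2(\rho_X)}\le Dn^{-r}$ for all $n$.

We start from two results of Temlyakov.

**Theorem 1.1 [T, Theorem 1.3].** *If $\Theta\subset U$ satisfies (1.1), then for large $m$ and $\eta\ge C(D,r)\eta_m$,*
$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)\le e^{-m\eta^2/800}.$$

When $\epsilon_n\asymp n^{-r}$ and $\Theta\subset\frac14U$, Theorems 1.2 and 1.4 of [T] show that the threshold has the right order. They also give a lower bound of the form $Ce^{-c(r)m\eta^2}$. The constants in the two exponents do not match.

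**Theorem 1.2 [T, Theorems 1.5 and 7.1].** *Given $\mathcal L$ and $D$, there is one estimator such that $f_\rho\in W^r(\mathcal L,D)$ and $\eta\ge C(\ln m/m)^{r/(1+2r)}$ imply*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le Ce^{-cm\eta^2}.$$
*The constants may depend on $D$.*

It is asked in [T] whether such a universal estimator exists for the classes $\mathcal A^r(\mathcal L,D)$.

Our aim is to find the exact exponents in these problems. We first fix $\mu$. Put $p_f(x,y):=(1+yf(x))/2$. For a finite $F\subset\Theta$ and a probability vector $w=(w_f)_{f\in F}$ define
$$A(w):=\int_X\sum_{y=\pm1}\prod_{f\in F}p_f(x,y)^{w_f}\,d\mu,\qquad J(F):=\max_w\ln\frac1{A(w)}.$$
Let $R(F):=\min_g\max_{f\in F}\|f-g\|$ be the Chebyshev radius in $L_2(\mu)$, and set
$$I(\eta):=\inf\{J(F):F\subset\Theta\text{ finite},\ R(F)\ge\eta\},\qquad\inf\emptyset:=\infty.$$

**Theorem 1.3.** *Let $\Theta\subset bU$ with $b<1$, and let $\epsilon>0$ satisfy*
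$$m\epsilon^2\ge\max(1,\ln N(\Theta,\epsilon,L_2(\mu))).$$
*There is $C=C(b)$ such that for all $\eta>C\epsilon$,*
$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta+2\epsilon)\le\exp\big(-(1-C\epsilon/\eta)\,mI(\eta)\big),\tag{1.2}$$
$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta-2\epsilon)\ge\exp\big(-(1+C\epsilon/\eta)\,mI(\eta)\big).\tag{1.3}$$
*Moreover, $I(\eta)\ge-\frac12\ln(1-\eta^2)$ for $0<\eta<1$, with equality if $\Theta$ contains the constants $\pm\eta$.*

Under (1.1) one may take $\epsilon=2\max(D,1)\eta_m$. Thus, for each individual class, the two bounds agree up to a relative error $O(\eta_m/\eta)$ in the accuracy and in the exponent. No convexity or linear structure is required.

We turn to an unknown marginal. Call $\Theta$ *separable* if it has a countable subset that is dense in the topology of pointwise convergence. This condition serves only to ensure measurability. Say that $\Theta$ *has spikes* if for every $N$ there are distinct points $\xi_0,\dots,\xi_N$ with the following property: for each $k\ge1$ and $v\in[-1,1]$, some $f\in\Theta$ equals $v$ at $\xi_k$ and $-1$ at the other $N$ points.

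**Theorem 1.4.** *Let $\Theta\subset U$ be separable and satisfy (1.1), with the same $D$ and $r$, for all finitely supported $\mu$. Let $\eta=\eta(m)$ satisfy*
$$\eta/\eta_m\to\infty,\qquad\limsup\eta<1.\tag{1.4}$$
*Then*
$$\ln\mathbf{AC}_m(\mathcal M(\Theta),\eta)\le(1+o(1))\,m\ln\frac{1+\sqrt{1-\eta^2}}2.$$
*If $\Theta$ has spikes, then equality holds.*

The definition of $\mathbf{AC}_m$ allows the estimator to depend on $\eta$. In parts (i) and (ii) of the next theorem it depends only on $\mathcal L$ and $m$.

**Theorem 1.5.** *(i) For every $\mathcal L$ there is an estimator such that for all $r,D>0$, all $\rho\in\mathcal M(W^r(\mathcal L,D))$ and all $0\le\eta<2$,*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|^2\ge C(D,r)\eta_m^2+\eta^2\}\le(1-\eta^2/4)^m.\tag{1.5}$$

*(ii) For every $\mathcal L$ there is an estimator such that for all $r,D>0$, all $\rho\in\mathcal A^r(\mathcal L,D)$, all $0\le\eta<2$ and all $0<\theta<1$,*
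$$\rho^m\{\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le e^{C(D,r,\theta)m\eta_m^2}\,(1-\theta\eta^2/4)^{\theta m}.$$

*(iii) Let the subspaces $L_n\subset\mathcal C(X)$ be nested, and let $D\ge1$, $\tau>0$. Suppose an estimator satisfies $\rho^m\{\|f_{\mathbf z}-f_\rho\|\le\tau\}\ge1/2$ for all $\rho\in\mathcal M(W^r(\mathcal L,D))$. Then for every $\eta\in[2\tau,2)$ some $\rho$ in this set satisfies*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|\ge\eta-2\tau^{2/3}\eta^{1/3}\}\ge\tfrac12(1-\eta^2/4)^m.$$

Taking $\tau=C\eta_m$ in (iii) shows that the exponents in (i) and (ii) are optimal as $\eta/\eta_m\to\infty$. Part (ii) answers the question from [T] with the optimal exponent and with no logarithmic factor.

We now compare these results with other work. That entropy determines the order of the expected error is classical [B], [YB]. For an unknown marginal under uniform entropy conditions it is proved in [RST]. For a single $n$-dimensional subspace, [MVZ] obtains excess error $O(n/m)$ in expectation, and $O((n\ln(m/n)+\ln(1/\delta))/m)$ with probability $1-\delta$. The accuracy confidence function for classification is studied in [KTTPK]. These papers do not identify the constant in the exponent.

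Exact exponents for Gaussian regression over Hölder classes, with pointwise or uniform loss, are due to Korostelev [K]. A general asymptotic theory is developed in [PS]. The quantity $J(F)$ is the multivariate Chernoff divergence, shown in [MNW] to be the optimal exponent for excluding one of a fixed finite set of hypotheses. Theorem 1.3 is a finite-sample result of this kind for infinite classes, and it remains valid down to the threshold $\eta_m$.

We do not determine the best constant in front of $\eta_m$, nor the exponent of an individual class without spikes when the marginal is unknown. We make no claim of computational efficiency.

Section 2 proves Theorem 1.3. Sections 3 and 4 contain the upper estimates for an unknown marginal, Section 5 the lower estimates, and Section 6 examples.

## 2. Estimators for a given marginal measure

For a probability vector $w$ on a finite set of functions put
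$$V(w):=\sum_fw_f\Big\|f-\sum_hw_hh\Big\|^2.$$
The minimax theorem, applied to $\sum_fw_f\|f-g\|^2$ with $g$ in the convex hull of $F$, gives
$$R(F)^2=\max_wV(w).\tag{2.1}$$
The first lemma is a standard use of Maurey's sampling argument [P].

**Lemma 2.1.** *Every nonempty finite set $G\subset L_2(\mu)$ has a subset $F$ with $|F|\le k$ and $R(F)^2\ge(1-1/k)R(G)^2$.*

*Proof.* Draw $k$ independent elements according to a vector $w$ that is extremal in (2.1) for $G$. Their empirical distribution $w'$ satisfies $EV(w')=(1-1/k)V(w)$. Take the support of a realization with $V(w')\ge EV(w')$ and use (2.1). □

**Lemma 2.2.** *For finite $F\subset bU$, $b<1$,*
$$J(F)\ge-\tfrac12\ln(1-R(F)^2)\ge R(F)^2/2.$$

*Proof.* Fix $w$ and $x$, and let a bar denote the $w$-average. Consider the system
$$\dot t_f=-(u_f-\bar u),\qquad u_f:=\tanh t_f,\qquad u_f(0)=f(x).$$
Its right side is Lipschitz, so the solution exists for all times. The average $\bar t$ is constant. Put
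$$G:=\sum_fw_f\ln\cosh t_f-\ln\cosh\bar t\ge0,\qquad v:=\sum_fw_f(u_f-\bar u)^2<1.$$
We have $v=\sum_fw_f(u_f-\bar u)u_f$. Hence $\dot G=-v$, and by the Cauchy–Schwarz inequality
$$\dot v=-2v+2\sum_fw_f(u_f-\bar u)^2u_f^2\ge-2v(1-v).$$
It follows that $G+\frac12\ln(1-v)$ does not increase. Since $\int_0^\infty v\le G(0)$, we have $v\to0$ along a sequence of times. Therefore $G(0)+\frac12\ln(1-v(0))\ge0$.

At time zero, $p_f(x,y)=e^{yt_f}/(2\cosh t_f)$ for $y=\pm1$. Consequently
$$\sum_{y=\pm1}\prod_fp_f(x,y)^{w_f}=e^{-G(0)}\le\sqrt{1-v(0)}.$$
Integrating in $x$ and using concavity gives $A(w)\le\sqrt{1-V(w)}$. Now apply (2.1). □

**Proof of Theorem 1.3.** Lemma 2.2 gives the lower bound for $I$. For $F=\{\eta,-\eta\}$ the function $A$ is convex and symmetric, so its minimum is $A(\frac12,\frac12)=\sqrt{1-\eta^2}$. This proves the last assertion.

Below, constants depend only on $b$, and $\eta>2\epsilon$. We use $1-b\le A(w)\le1$. We also use the following consequence of Lemma 2.2: if $R(F)\ge\eta$, then
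$$\epsilon^2+\epsilon\eta+\epsilon R(F)+\epsilon\sqrt{J(F)}\le C(\epsilon/\eta)J(F).\tag{2.2}$$

*The upper estimate.* We follow the Le Cam–Birgé scheme of testing on a net [B], with tests between pairs replaced by the minimum likelihood rule of [MNW]. Take an $\epsilon$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le e^{m\epsilon^2}$, and put $k:=\lceil\eta/\epsilon\rceil$. Define
$$\ell(f,z):=\frac{1+y}2\ln p_f(x,1)+\frac{1-y}2\ln p_f(x,-1).$$
For every $F\subset\mathcal N$ with $|F|\le k$ and $R(F)\ge\eta$, mark the elements that minimize $\sum_i\ell(f,z_i)$ over $F$. Let $G$ be the set of elements of $\mathcal N$ that are never marked. Let $f_{\mathbf z}$ be the Chebyshev center of $G$, or zero if $G$ is empty.

All nonempty subsets of $G$ with at most $k$ elements have radius less than $\eta$. If $G$ is nonempty, Lemma 2.1 gives
$$R(G)<\eta(1-1/k)^{-1/2}\le\eta(1+1/k)\le\eta+\epsilon.$$
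Fix $h\in\mathcal N$ with $\|h-f_\rho\|\le\epsilon$. If $h\in G$, then $\|f_{\mathbf z}-f_\rho\|<\eta+2\epsilon$.

Consider one of the sets $F$ containing $h$, and let $w$ attain $J(F)$. Put $\zeta(z):=\sum_fw_f\ell(f,z)-\ell(h,z)$. If $F$ marks $h$, then $\sum_i\zeta(z_i)\ge0$. This has probability at most $(Ee^\zeta)^m$. Since $e^\zeta$ is convex in $y$,
$$Ee^\zeta\le\int\sum_{y=\pm1}p_{f_\rho}e^\zeta\,d\mu=A(w)+\int\sum_{y=\pm1}\frac{y(f_\rho-h)}2(e^\zeta-1)\,d\mu.$$
We have $|e^\zeta-1|\le C\sum_fw_f|f-h|$, so the last integral is at most $C\epsilon R(F)$. Thus $F$ marks $h$ with probability at most $\exp(-mJ(F)+Cm\epsilon R(F))$. There are at most $|\mathcal N|^k\le e^{2m\epsilon\eta}$ sets $F$. The union bound, (2.2) and $J(F)\ge I(\eta)$ give (1.2).

*The lower estimate.* We may assume $I(\eta)<\infty$. Take a finite $F$ with $R(F)\ge\eta$, and let $w$ attain $J:=J(F)$. On $X\times\{-1,1\}$ consider the measures $\rho_f$ and $Q$ with densities $p_f$ and $q:=\prod_fp_f^{w_f}/A(w)$ with respect to the product of $\mu$ and counting measure. Each $\rho_f$ belongs to $\mathcal M(\Theta,\mu)$.

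Put $\zeta_f:=\ln(q/p_f)$, so that $|\zeta_f|\le C$. The derivative of $\ln A$ at $w$ in the direction of the vertex $f$ equals $J-E_Q\zeta_f$. It is nonnegative because $w$ minimizes $A$. Since $E_Qe^{-\zeta_f}=1$, we obtain
$$E_Q\zeta_f\le J,\qquad E_Q\zeta_f^2\le CE_Q(\zeta_f+e^{-\zeta_f}-1)\le CJ.$$
By Bernstein's inequality, outside a set of $Q^m$-measure at most $e^{-2m\epsilon^2}$,
$$\sum_i\zeta_f(z_i)\le mJ+Cm(\epsilon\sqrt J+\epsilon^2).\tag{2.3}$$

Choose one element of $F$ in each ball of the net that meets $F$. This gives $F'\subset F$ with $|F'|\le e^{m\epsilon^2}$ and $R(F')\ge\eta-2\epsilon$. For any estimator, the events $\Omega_f:=\{\|f_{\mathbf z}-f\|\ge\eta-2\epsilon\}$, $f\in F'$, cover the sample space. So $Q^m(\Omega_f)\ge e^{-m\epsilon^2}$ for some $f\in F'$. Changing the measure and using (2.3), we get
$$\rho_f^m(\Omega_f)\ge(e^{-m\epsilon^2}-e^{-2m\epsilon^2})\exp\big(-mJ-Cm(\epsilon\sqrt J+\epsilon^2)\big).$$
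The first factor is at least $e^{-2m\epsilon^2}$. Apply (2.2) and let $J$ tend to $I(\eta)$. □

**Corollary 2.1.** *Let $\Theta\subset U$ satisfy (1.1) and contain all constants from $(-1,1)$. Under (1.4),*
$$\ln\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)=(1+o(1))\,m\ln\sqrt{1-\eta^2}.$$

*Proof.* Take $\epsilon=2\max(D,1)\eta_m$. For the lower estimate apply (1.3) to the subclass of the two constants $\pm(\eta+2\epsilon)$. For the upper estimate multiply the outputs by a fixed $b<1$. This gives
$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)\le\mathbf{AC}_m(\mathcal M(b\Theta,\mu),b\eta).$$
Apply (1.2), let $m\to\infty$, and then let $b\to1$. □

## 3. Sequential estimators. Countable hypothesis spaces

For $0<c\le1$ put
$$\Lambda_c(\eta):=\frac{(1+c)^2-\eta^2}{4c}.$$
Two choices of $c$ will be used:
$$\Lambda_1(\eta)=1-\frac{\eta^2}4,\qquad\Lambda_c(\eta)=\frac{1+\sqrt{1-\eta^2}}2\quad\text{for }c=\sqrt{1-\eta^2}.\tag{3.1}$$

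**Theorem 3.1.** *Let $0<c\le1$, $f_j\in U$ and $\pi_j>0$, where $j$ runs over a finite or countable set and $\sum_j\pi_j\le1$. There is an estimator such that for all $\rho$, all $j$ and all $0\le\eta<1+c$,*
$$\rho^m\Big\{\mathcal E(f_{\mathbf z})-\mathcal E(f_j)\ge\frac4m\ln\frac1{\pi_j}+\eta^2\Big\}\le\Lambda_c(\eta)^m.$$

The estimator averages a sequence of predictions made with multiplicative weights, as in [V] and [YB]. Ordinary exponential weights give poor confidence [A]. Corrections that restore the right order appear in [W] and [HZC]. In our normalization, Theorem 1 and Proposition 1 of [HZC] bound the excess error by $(16\ln(1/\pi_j)+64\ln(1/\delta))/m$ with probability $1-\delta$. Theorem 3.1 with $c=1$ replaces both coefficients by $4$.

The gain comes from updating the weights with the function
$$\phi_c(u,g,y):=\frac{(1+c)^2-(y-g)^2+(y-u)^2}{4c},\qquad|u|,|y|\le1,\quad|g|\le c.$$
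It is nonnegative and affine in $y$. We choose $g$ by balancing the two extreme outputs, as in defensive forecasting [VTS]. We use the convention $1/0=\infty$.

**Lemma 3.1.** *Let $w_j>0$, $\sum_jw_j\le1$ and $|u_j|\le1$. There is $g\in[-c,c]$, depending measurably on these data, such that*
$$\sum_j\frac{w_j}{\phi_c(u_j,g,y)}\le1\quad\text{for all }y\in[-1,1].$$

*Proof.* Write $\phi_\pm:=\phi_c(u,g,\pm1)$, $\alpha_\pm:=(c\pm g)/(2c)$ and $s^2:=c^2-g^2$. Direct computation gives
$$\phi_\pm-\alpha_\pm=\frac{s^2+(1\mp u)^2}{4c}.$$
By the Cauchy–Schwarz inequality,
$$(\phi_+-\alpha_+)(\phi_--\alpha_-)\ge\frac{(s(1+u)+s(1-u))^2}{16c^2}=\alpha_+\alpha_-.$$
For $|g|<c$ this says that $\alpha_+/\phi_++\alpha_-/\phi_-\le1$. Put $S_\pm(g):=\sum_jw_j/\phi_c(u_j,g,\pm1)$. Since $\alpha_++\alpha_-=1$, we get
$$\min(S_+(g),S_-(g))\le1,\qquad|g|<c.\tag{3.2}$$

The terms of $S_+$ decrease in $g$ and those of $S_-$ increase. Also $S_+(c)\le1$ and $S_-(-c)\le1$. Let $g^*:=\inf\{g\in[-c,c]:S_+(g)\le1\}$. Monotone convergence gives $S_+(g^*)\le1$. If $g^*>-c$, then (3.2) gives $S_-\le1$ on $(-c,g^*)$, and monotone convergence gives $S_-(g^*)\le1$. If $g^*=-c$, this last inequality is already known.

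Thus the claim holds for $y=\pm1$. It holds for all $y$ because $1/\phi_c$ is convex in $y$. Finally, $g^*\le t$ is equivalent to $S_+(t)\le1$, which proves measurability. □

**Proof of Theorem 3.1.** Start with $w_{j,1}:=\pi_j$. At step $i$, let $g_i(x)$ be given by Lemma 3.1 for the weights $w_{j,i}$ and the values $f_j(x)$. Put
$$w_{j,i+1}:=\frac{w_{j,i}}{\phi_c(f_j(x_i),g_i(x_i),y_i)},\qquad f_{\mathbf z}:=\frac1m\sum_{i=1}^mg_i.$$
The weights stay positive and their sum stays at most one. Hence, for every sample,
$$\prod_{i=1}^m\phi_c(f_j(x_i),g_i(x_i),y_i)\ge\pi_j.\tag{3.3}$$

Given $z_1,\dots,z_{i-1}$, the $i$th factor has expectation
$$a_i:=\frac{(1+c)^2-\mathcal E(g_i)+\mathcal E(f_j)}{4c}>0.$$
Dividing each factor by $a_i$ produces a product with expectation one. So (3.3) implies $E\prod_ia_i^{-1}\le1/\pi_j$.

Put $t:=m^{-1}\ln(1/\pi_j)$. On the event in the theorem, convexity of $\mathcal E$ and $(1+c)^2-\eta^2\le4$ give
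$$\Big(\prod_ia_i\Big)^{1/m}\le\frac1m\sum_ia_i\le\frac{(1+c)^2-\eta^2-4t}{4c}\le\Lambda_c(\eta)e^{-t}.$$
Markov's inequality completes the proof. □

Under (1.1), apply Theorem 3.1 with $c=1$ and equal weights to a net of size $2^n$, $n=\lceil m^{1/(1+2r)}\rceil$. This gives (1.5) in the setting of Theorem 1.1, with one estimator for all $\eta$.

**Proof of Theorem 1.5 (i).** We use Carl's inequality [C]. For a centrally symmetric convex compact set with Kolmogorov widths $d_k$, where $d_0$ is the largest norm of its elements, it states that for every $r>0$
$$\max_{1\le k\le n}k^r\epsilon_k\le C(r)\max_{1\le k\le n}k^rd_{k-1}.$$
In particular,
$$\epsilon_n(W^{r'}(\mathcal L,D'),\mathcal C(X))\le C(r)D'n^{-r'},\qquad0<r'\le r,\quad D'\ge1.\tag{3.4}$$

For all positive integers $k,l,n$ take an optimal net of $W^{k/m}(\mathcal L,l)$ in $\mathcal C(X)$ with at most $2^n$ elements. Give each element the weight $4^{-n}(2kl)^{-2}$. The total weight is less than one. Use the estimator of Theorem 3.1 with $c=1$.

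Let $f_\rho\in W^r(\mathcal L,D)$. By enlarging $C(D,r)$ we may assume $m\ge1/r$. Choose $k=\lfloor rm\rfloor$, $l=\lceil D\rceil$ and $n=\lceil m^{1/(1+2r)}\rceil$. Then $f_\rho\in W^{k/m}(\mathcal L,l)$ and $n^{-k/m}\le2n^{-r}$. By (3.4), some element $f_j$ of the corresponding net satisfies
$$\|f_j-f_\rho\|^2+\frac4m\ln\frac1{\pi_j}\le C(D,r)\eta_m^2.$$
Theorem 3.1 gives (1.5). □

## 4. Sequential estimators. General hypothesis spaces

A net in $L_2(\rho_X)$ cannot be chosen in advance when $\rho_X$ is unknown. We replace it by a family of prediction rules.

A *model* is a triple $(\mathcal H,\kappa,\delta)$, with $\kappa$ a positive integer, of one of two kinds:

(a) $\mathcal H$ is a linear space of Borel functions, $\dim\mathcal H\le\kappa$, and $\delta=0$;

(b) $\mathcal H\subset U$ is separable, $\delta>0$, and $\epsilon_\kappa(\mathcal H,L_2(\mu))\le\delta$ for all finitely supported $\mu$.

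**Theorem 4.1.** *Let $0<c\le1$, and let $(\mathcal H_j,\kappa_j,\delta_j)$ be a sequence of models with $\sum_je^{-\kappa_j}\le1$. Put*
$$K_m(\rho):=\sum_{0\le s\le\log_2m}\inf_j\Big(\kappa_j+2^s\big(\delta_j^2+d(f_\rho,\mathcal H_j)^2_{L_2(\rho_X)}\big)\Big).$$
*There is an estimator such that for all $\rho$, $0<\theta<1$ and $0\le\eta\le1+c$,*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le e^{C(\theta)K_m(\rho)}\Lambda_c(\sqrt\theta\,\eta)^{\theta m}.$$

The proof runs leave-one-out rules on all possible sequences of artificial outputs. Such simulations are used in [BPS] and [WHGS]. The reverse martingale argument in Lemma 4.2 follows [WHGS] and [ACSZ]. For subspaces we use the Vovk–Azoury–Warmuth rule; see [V], [FW].

**Lemma 4.1.** *Every model has a Borel rule $u(x;S)\in[-1,1]$, where $S$ is a finite unordered list of pairs from $X\times\{-2,2\}$, with the following property. Let $x_k$, $k\in G$, be finitely many points, and let $\sigma_k\in\{-2,2\}$ be independent with means $v_k\in[-1,1]$. Then for every $h\in\mathcal H$,*
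$$\sum_{k\in G}E\big(u(x_k;(x_l,\sigma_l)_{l\in G\setminus\{k\}})-v_k\big)^2\le16\kappa+8\delta^2|G|+2\sum_{k\in G}(h(x_k)-v_k)^2.$$

*Proof.* We define the prediction at $x_k$ from all the points and from the outputs other than $\sigma_k$. It is then truncated to $[-1,1]$, which does not increase the error.

(a) Let $P$ be the orthogonal projector in $\mathbb R^G$ onto $\{(h(x_k))_{k\in G}:h\in\mathcal H\}$. Predict $(P\sigma)_k-P_{kk}\sigma_k$. Since $\operatorname{tr}P\le\kappa$ and $0\le P_{kk}\le1$,
$$E|P\sigma-v|^2\le\sum_k(h(x_k)-v_k)^2+4\kappa,\qquad\sum_kP_{kk}^2\sigma_k^2\le4\kappa.$$
The claim follows from $(a+b)^2\le2a^2+2b^2$.

(b) Enumerate the finite subsets of a countable dense subset $\mathcal H_0$ of $\mathcal H$. Let $\mathcal N$ be the first one that has at most $2^\kappa$ elements and is a $2\delta$-net of $\mathcal H_0$ in the empirical $L_2$ norm of $(x_k)_{k\in G}$. It exists, it is a $2\delta$-net of $\mathcal H$, and it depends measurably and symmetrically on the points.

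Fix an ordering of $G$. Run the procedure of Section 3 with $c=1$, equal weights, functions $f/2$, $f\in\mathcal N$, and outputs $\sigma_k/2$. Let $g_k$ be its prediction at $x_k$, made before $\sigma_k$ is used. By (3.3) and $\ln t\le t-1$,
$$\sum_k\big((\sigma_k-2g_k)^2-(\sigma_k-f(x_k))^2\big)\le16\kappa,\qquad f\in\mathcal N.$$
Take expectations, with $f$ an element of $\mathcal N$ nearest to $h$. This gives
$$\sum_kE(2g_k-v_k)^2\le16\kappa+\sum_k(f(x_k)-v_k)^2,$$
which is at most the required bound. Predict the average of $2g_k$ over all orderings. This rule is symmetric, and by convexity it obeys the same bound. □

**The estimator.** For $0\le s\le\log_2m$ put
$$B_s:=\{i\le m:2^s\le i<2^{s+1}\},\qquad T_s:=B_{s-1}\cup B_s,\qquad B_{-1}:=\emptyset.$$
An *expert* $\omega$ consists of model indices $j_s$, subsets $G_s\subset T_s$, and numbers $\sigma_1,\dots,\sigma_m\in\{-2,2\}$. There are countably many experts. At step $i\in B_s$ the expert proposes the function
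$$u_i^\omega(x):=u_{j_s}\big(x;(x_l,\sigma_l)_{l\in G_s,\ l<i}\big),$$
where $u_j$ is the rule of the $j$th model. The initial weights are
$$w_{\omega,1}:=2^{-m}\prod_se^{-\kappa_{j_s}}2^{-|T_s|},$$
and their sum is at most one. Define $g_i(x)$ by Lemma 3.1 from the weights $w_{\omega,i}$ and the values $u_i^\omega(x)$. Put
$$w_{\omega,i+1}:=w_{\omega,i}\,\frac{1+\sigma_iu_i^\omega(x_i)/4}{\phi_c(u_i^\omega(x_i),g_i(x_i),y_i)},\qquad f_{\mathbf z}:=\frac1m\sum_ig_i.$$
Neither $w_{\omega,i}$ nor $u_i^\omega$ depends on $\sigma_i$. Hence the terms containing $\sigma_i$ cancel on summation over $\omega$. By Lemma 3.1 the total weight stays at most one.

**A distribution on experts.** The following objects enter only the analysis. Fix $\rho$. For each $s$ choose $j_s$ and $h_s\in\mathcal H_{j_s}$ so that the numbers
$$k_s:=\kappa_{j_s}+2^s(\delta_{j_s}^2+\|h_s-f_\rho\|^2)$$
satisfy $\sum_sk_s\le2K_m(\rho)$. Put $e_s:=\min(1,(h_s-f_\rho)^2)$.

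Given $x_1,\dots,x_m$, define a distribution $Q$ on the experts having these indices $j_s$ by the following independent choices. The output $\sigma_i\in\{-2,2\}$ has mean $f_\rho(x_i)$. An index $l\in T_s$ is included in $G_s$ with probability $1/2$ if $e_s(x_l)<1$, and is excluded otherwise. Put
$$\beta_i:=E_Q(u_i^\omega(x_i)-f_\rho(x_i))^2\in[0,4],\qquad\Gamma_s:=\sum_{l\in T_s}e_s(x_l),$$
$$\Xi_s:=\kappa_{j_s}+\Gamma_s+\sum_{i\in B_s}\beta_i,\qquad\Xi:=\sum_s\Xi_s.$$
For $i\in B_s$, the number $\beta_i$ depends only on $x_i$ and on the points $x_l$, $l\in T_s$, $l<i$. It is symmetric in the latter points.

**Lemma 4.2.** *For every $\lambda>0$ we have $Ee^{\lambda\Xi}\le e^{C(\lambda)K_m(\rho)}$.*

*Proof.* Fix $s$ and write $\kappa:=\kappa_{j_s}$, $\delta:=\delta_{j_s}$. For $i\in B_s$ let $W_i:=T_s\cap[1,i]$. Then $|W_i|\ge2^{s-1}$. For $k\in W_i$, let $\beta_{i,k}$ be the value of $\beta_i$ after $x_i$ and $x_k$ are interchanged. With $G:=G_s\cap W_i$,
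$$\beta_{i,k}=E_Q\big(u_{j_s}(x_k;(x_l,\sigma_l)_{l\in G\setminus\{k\}})-f_\rho(x_k)\big)^2.$$

If $e_s(x_k)=1$, then $\beta_{i,k}\le4e_s(x_k)$. For the remaining $k$, the event $k\in G$ has probability $1/2$ and is independent of the squared error above. So the sum of these $\beta_{i,k}$ is twice the expected sum of the squared errors over $k\in G$. On $G$ we have $(h_s-f_\rho)^2(x_k)=e_s(x_k)$. Applying Lemma 4.1 conditionally on $G$, we find
$$\frac1{|W_i|}\sum_{k\in W_i}\beta_{i,k}\le\gamma_i:=\frac{32\kappa+4\Gamma_s}{|W_i|}+16\delta^2.\tag{4.1}$$

Let $\mathcal G_i$ be the $\sigma$-algebra of events that depend on $(x_l)_{l\in T_s}$ and are invariant under permutations of $W_i$. The left side of (4.1) is $E(\beta_i|\mathcal G_i)$. With $\lambda':=(e^{4\lambda}-1)/4$ we have $e^{\lambda\beta_i}\le1+\lambda'\beta_i$. Hence
$$E(e^{\lambda\beta_i-\lambda'\gamma_i}|\mathcal G_i)\le1.$$
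The variable $\Gamma_s$ and all $\beta_l$ with $l\in B_s$, $l>i$, are $\mathcal G_i$-measurable. Conditioning successively, starting from the smallest $i$, gives
$$E\exp\sum_{i\in B_s}(\lambda\beta_i-\lambda'\gamma_i)\le1.\tag{4.2}$$

Next, $\sum_{i\in B_s}\gamma_i\le64k_s+8\Gamma_s$. By independence, for every $t>0$,
$$Ee^{t\Gamma_s}\le\exp\big((e^t-1)|T_s|\,\|h_s-f_\rho\|^2\big)\le\exp(2e^tk_s).$$
By (4.2) and the Cauchy–Schwarz inequality,
$$Ee^{\lambda\Xi_s/2}\le\Big(E\exp\big(\lambda(\kappa+\Gamma_s)+\lambda'(64k_s+8\Gamma_s)\big)\Big)^{1/2}\le e^{C(\lambda)k_s}.$$
The $\Xi_s$ with even $s$ are independent, as are those with odd $s$. Since $\lambda$ is arbitrary, one more application of the Cauchy–Schwarz inequality proves the lemma. □

**Proof of Theorem 4.1.** Since $\sum_\omega w_{\omega,m+1}\le1$, Jensen's inequality gives
$$E_Q\ln\big(w_{\omega,m+1}/Q(\omega)\big)\le0.\tag{4.3}$$
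We examine the terms of this logarithm. The model indices contribute $-\sum_s\kappa_{j_s}$. The subsets contribute $-\ln2$ for each forced exclusion, hence at least $-\sum_s\Gamma_s$ in total.

The output $\sigma_i$ has $Q$-probability $\frac12(1+\sigma_iv/4)$, where $v=f_\rho(x_i)$. It is independent of $u=u_i^\omega(x_i)$. By $\ln t\le t-1$,
$$\sum_{\sigma=\pm2}\frac{1+\sigma v/4}2\ln\frac{1+\sigma v/4}{1+\sigma u/4}\le\frac{(u-v)^2}{4-u^2}\le(u-v)^2.$$
So the artificial outputs contribute at least $-\sum_i\beta_i$.

Put $\bar\phi_i:=E_Q\phi_c(u_i^\omega(x_i),g_i(x_i),y_i)$. From (4.3) and concavity of the logarithm we obtain, for every sample,
$$\prod_i\bar\phi_i\ge e^{-\Xi}.\tag{4.4}$$

The number $\bar\phi_i$ depends only on $z_1,\dots,z_i$. Let $\Delta_i:=(g_i(x_i)-f_\rho(x_i))^2$. Since $\Delta_i\le(1+c)^2$, we have $(1+c)^2-\theta\Delta_i\ge1-\theta$. Therefore
$$E(\bar\phi_i|z_1,\dots,z_{i-1},x_i)=\frac{(1+c)^2-\Delta_i+\beta_i}{4c}\le\frac{(1+c)^2-\theta\Delta_i}{4c}\,e^{\beta_i/(1-\theta)}.$$
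Put $a_i:=\Lambda_c(\sqrt\theta\,\|g_i-f_\rho\|)>0$. Then $\bar\phi_ie^{-\beta_i/(1-\theta)}/a_i$ has conditional expectation at most one given $z_1,\dots,z_{i-1}$. Multiplying these quantities and using (4.4), we get
$$E\Big(e^{-2\Xi/(1-\theta)}\prod_ia_i^{-1}\Big)\le1.$$
Hölder's inequality and Lemma 4.2 now give
$$E\prod_ia_i^{-\theta}\le\big(Ee^{2\theta\Xi/(1-\theta)^2}\big)^{1-\theta}\le e^{C(\theta)K_m(\rho)}.$$
If $\|f_{\mathbf z}-f_\rho\|\ge\eta$, then by convexity $\prod_ia_i\le(m^{-1}\sum_ia_i)^m\le\Lambda_c(\sqrt\theta\,\eta)^m$. Markov's inequality completes the proof. □

**Proof of Theorem 1.5 (ii).** Take $c=1$ and the models $(L_n,n,0)$. In the $s$th term of $K_m(\rho)$ choose $n=\lceil2^{s/(1+2r)}\rceil$. Then
$$K_m(\rho)\le(2+D^2)\sum_{0\le s\le\log_2m}2^{s/(1+2r)}\le C(D,r)m\eta_m^2.\tag{4.5}$$
Apply Theorem 4.1. □

**Proof of the upper estimate in Theorem 1.4.** Put
$$\Psi(\eta):=-\ln\frac{1+\sqrt{1-\eta^2}}2.$$
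The ratio $\Psi(\eta)/\eta^2$ extends to a positive continuous function on $[0,1]$, equal to $1/4$ at zero. Hence
$$\Psi(t\eta)/\Psi(\eta)\to1\quad\text{as }t\uparrow1,\text{ uniformly in }0<\eta\le1.\tag{4.6}$$
Take the models $(\Theta,n,Dn^{-r})$, for which (4.5) again holds, and take $c=\sqrt{1-\theta\eta^2}$. By Theorem 4.1 and (3.1),
$$\ln\mathbf{AC}_m(\mathcal M(\Theta),\eta)\le C(D,r,\theta)m\eta_m^2-\theta m\Psi(\sqrt\theta\,\eta).$$
Divide by $m\Psi(\eta)$, let $m\to\infty$, and then let $\theta\to1$. □

## 5. Lower estimates for an unknown marginal measure

Take distinct points $\xi_0,\dots,\xi_N\in X$ and numbers $y_0\in[-1,1]$, $0<a\le1$, $0<p<1$. With $\delta_z$ the unit mass at $z$, define
$$\rho_0:=(1-a)\delta_{(\xi_0,y_0)}+\frac aN\sum_{l=1}^N\delta_{(\xi_l,-1)},\qquad\rho_k:=(1-p)\rho_0+p\,\delta_{(\xi_k,1)},\quad1\le k\le N.\tag{5.1}$$
A sample from $\rho_k$ may miss the added atom, and then it looks like a sample from $\rho_0$. Precisely,
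$$\rho_k^m\ge(1-p)^m\rho_0^m.\tag{5.2}$$
Put $t:=(1-p)a/N$. Under $\rho_k$, the point $\xi_k$ has mass $p+t$ and regression value $-1+2p/(p+t)$. Each other $\xi_l$, $l\ge1$, has mass $t$ and regression value $-1$. We write $\|\cdot\|_k$ for the norm of $L_2((\rho_k)_X)$.

**Lemma 5.1.** *Let $N\ge2$ and $0<\eta\le1$. Put*
$$p:=\frac{1-\sqrt{1-\eta^2}}2,\qquad a:=\min(1,p\sqrt N),\qquad\lambda_N^2:=\frac{\sqrt N-1}{\sqrt N+1}.$$
*Then $\mathbf{AC}_m(\{\rho_1,\dots,\rho_N\},\lambda_N\eta)\ge N^{-1}e^{-m\Psi(\eta)}$.*

*Proof.* For any function $g$, collecting the terms that belong to each $\xi_l$ gives
$$\frac1N\sum_{k=1}^N\|g-f_{\rho_k}\|_k^2\ge\min_{v\in\mathbb R}\Big((N-1)tv^2+(p+t)\Big(v-\frac{2p}{p+t}\Big)^2\Big).$$
The minimum equals
$$\frac{4p^2(N-1)t}{(p+t)(p+Nt)}=4p(1-p)\Big(1-\frac1N\Big)\cdot\frac p{p+t}\cdot\frac a{p+(1-p)a}.$$
Each of the last two factors is at least $(1+N^{-1/2})^{-1}$, and $4p(1-p)=\eta^2$. So the minimum is at least $\lambda_N^2\eta^2$.

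For any estimator, the events $\{\|f_{\mathbf z}-f_{\rho_k}\|_k\ge\lambda_N\eta\}$ therefore cover the sample space. One of them has $\rho_0^m$-measure at least $1/N$. Apply (5.2) and $1-p=e^{-\Psi(\eta)}$. □

**Proof of the lower estimate in Theorem 1.4.** Take the points from the definition of spikes and $y_0=-1$. Then $\rho_1,\dots,\rho_N\in\mathcal M(\Theta)$. Fix $N$ with $\lambda_N>\limsup\eta$. For large $m$, Lemma 5.1 gives
$$\ln\mathbf{AC}_m(\mathcal M(\Theta),\eta)\ge-\ln N-m\Psi(\eta/\lambda_N).$$
Divide by $m\Psi(\eta)$, which tends to infinity. Let $m\to\infty$, then let $N\to\infty$ and use (4.6). □

**Proof of Theorem 1.5 (iii).** Fix $\xi_0$. The two-dimensional member of $\mathcal L$ contains a nonzero function $\varphi$ vanishing at $\xi_0$. Normalize it so that $\varphi(\xi_1)=\|\varphi\|_{\mathcal C(X)}=1$ for some $\xi_1$. All functions $v\varphi$, $|v|\le1$, belong to $W^r(\mathcal L,D)$.

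Use (5.1) with $N=1$, $y_0=0$, $p=\eta^2/4$ and $a=\gamma p$, where $\gamma:=(\tau^2/p)^{1/3}\le1$. Both $\rho_0$ and $\rho_1$ belong to $\mathcal M(W^r(\mathcal L,D))$. By assumption, the event $f_{\mathbf z}(\xi_1)\le-1+\tau/\sqrt a$ has $\rho_0^m$-measure at least $1/2$. By (5.2), its $\rho_1^m$-measure is at least $\frac12(1-\eta^2/4)^m$. On this event, since $p+t\le(1+\gamma)p$,
$$\|f_{\mathbf z}-f_{\rho_1}\|_1\ge\frac{2p}{\sqrt{p+t}}-\tau\sqrt{\frac{p+t}a}\ge\eta\Big(1-\frac\gamma2\Big)-\tau\sqrt{\frac2\gamma}=\eta-\frac{1+\sqrt2}2\gamma\eta.$$
Finally, $\gamma\eta=(4\tau^2\eta)^{1/3}$ and $4^{1/3}(1+\sqrt2)/2<2$. □

## 6. Examples

**Example 1. Bounded variation.** Let $X=[0,1]$, and let $\Theta$ consist of the functions in $U$ with total variation at most $4$. The piecewise linear members with rational nodes and values show that $\Theta$ is separable. It has spikes, since it contains every function in $U$ that equals $-1$ outside one point.

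Monotone functions with values in $[0,1]$ have $\ln N(\cdot,\epsilon,L_2(\mu))\le C/\epsilon$ uniformly in $\mu$ [VW, Theorem 2.7.5]. By the Jordan decomposition, (1.1) holds for $\Theta$ with $r=1$ and all $\mu$. Let $m^{1/3}\eta\to\infty$ and $\limsup\eta<1$. For every $\mu$, Corollary 2.1 and Theorem 1.4 give
$$\ln\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)\sim m\ln\sqrt{1-\eta^2},\qquad\ln\mathbf{AC}_m(\mathcal M(\Theta),\eta)\sim m\ln\frac{1+\sqrt{1-\eta^2}}2.$$
As $\eta\to0$ these become $-m\eta^2/2$ and $-m\eta^2/4$. Thus not knowing the marginal halves the exponent.

**Example 2. Linear approximation in $L_2(\rho_X)$.** Let the subspaces $L_n$ be nested, and let $\eta\to0$ with $\eta/\eta_m\to\infty$. Then for all $r,D>0$,
$$\ln\mathbf{AC}_m(\mathcal A^r(\mathcal L,D),\eta)\sim-m\eta^2/4.$$
The single estimator of Theorem 1.5 (ii) gives the upper estimate. For the lower estimate fix $N$, choose $\xi_0,\dots,\xi_N$ at which $L_{N+1}$ interpolates arbitrary data, and put $y_0=0$. The measures of Lemma 5.1 satisfy $d(f_{\rho_k},L_n)=0$ for $n>N$ and $\|f_{\rho_k}\|_k^2\le(1+\sqrt N)p\to0$. Hence they belong to $\mathcal A^r(\mathcal L,D)$ for large $m$, and we conclude as in Section 5.

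**Example 3. Sparse approximation.** Let $\psi_1,\psi_2,\dots$ be arbitrary Borel functions and let $q\ge1$. As models take the spans of $n$ functions with indices at most $n^q$, with $\kappa=\lceil n+qn\ln n\rceil$. Suppose that for each $n$ one of these spans lies within $Dn^{-r}$ of $f_\rho$ in $L_2(\rho_X)$. Choosing $n=\lceil(2^s/\ln m)^{1/(1+2r)}\rceil$ in the $s$th term gives, for $m\ge2$,
$$K_m(\rho)\le C(D,r,q)\,m(\ln m/m)^{\frac{2r}{1+2r}}.$$
Theorem 4.1 therefore yields the order of accuracy in [T, Theorem 7.4], with probability bound $e^{-\alpha m\eta^2}$ for every $\alpha<1/4$. The constant in the accuracy threshold depends on $\alpha$. The inequality between the uniform and $L_2$ norms assumed in that theorem is not needed.

## References

[A] J.-Y. Audibert, *Progressive mixture rules are deviation suboptimal*, Advances in Neural Information Processing Systems 20 (2007).

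[ACSZ] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, *Optimal PAC bounds without uniform convergence*, Proc. FOCS (2023).

[B] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete **65** (1983), 181–237.

[BPS] S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT (2009).

[C] B. Carl, *Entropy numbers, s-numbers, and eigenvalue problems*, J. Funct. Anal. **41** (1981), 290–306.

[DKPT] R. DeVore, G. Kerkyacharian, D. Picard, V. Temlyakov, *Mathematical methods for supervised learning*, IMI Preprints **22** (2004), 1–51.

[FW] J. Forster, M. Warmuth, *Relative expected instantaneous loss bounds*, J. Comput. System Sci. **64** (2002), 76–102.

[HZC] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi, *High-probability risk bounds via sequential predictors*, arXiv:2308.07588.

[K] A. Korostelev, *A minimaxity criterion in nonparametric regression based on large-deviations probabilities*, Ann. Statist. **24** (1996), 1075–1083.

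[KTTPK] G. Kerkyacharian, A. Tsybakov, V. Temlyakov, D. Picard, V. Koltchinskii, *Optimal exponential bounds on the accuracy of classification*, Constr. Approx. **39** (2014).

[MNW] H. Mishra, M. Nussbaum, M. Wilde, *On the optimal error exponents for classical and quantum antidistinguishability*, arXiv:2309.03723.

[MVZ] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, *Distribution-free robust linear regression*, arXiv:2102.12919.

[P] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique.

[PS] A. Puhalskii, V. Spokoiny, *On large-deviation efficiency in statistical inference*, Bernoulli **4** (1998), 203–272.

[RST] A. Rakhlin, K. Sridharan, A. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli **23** (2017), 789–824.

[T] V. Temlyakov, *Approximation in learning theory*, IMI Preprint 2005:05, University of South Carolina.

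[V] V. Vovk, *Competitive on-line statistics*, Internat. Statist. Rev. **69** (2001), 213–248.

[VTS] V. Vovk, A. Takemura, G. Shafer, *Defensive forecasting*, Proc. AISTATS (2005).

[VW] A. van der Vaart, J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[W] O. Wintenberger, *Optimal learning with Bernstein online aggregation*, Machine Learning **106** (2017), 119–141.

[WHGS] C. Wu, M. Heidari, A. Grama, W. Szpankowski, *Expected worst case regret via stochastic sequential covering*, Transactions on Machine Learning Research (2023).

[YB] Y. Yang, A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. **27** (1999), 1564–1599.
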